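# THE BEST CONVERGENCE RATE OF CONVOLUTION-BASED ITERATION METHODS FOR 3D ELECTROMAGNETIC SCATTERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume singular integral equation (VSIE) of electromagnetic scattering is considered for bounded bodies of arbitrary geometry. The permittivity takes values in a compact set $K$ that contains $1$ and at least one other point, and whose convex envelope excludes the origin. The methods studied form arbitrary linear combinations of fields obtained by pointwise multiplications and by convolutions with even principal symbols, the operations being listed before the geometry is known. At every fixed frequency and for every nonzero incident field, the best asymptotic convergence factor that such a method can guarantee for all bodies with a uniquely solvable VSIE is proved to be $\tan(\alpha_0/4)$ per convolution. Here $\alpha_0$ is the least angle at which a circle containing $K$ is seen from the origin. A two-step stationary iteration attains this factor in the static case and, when accelerated by GMRES, at every frequency. Chebyshev iteration and GMRES applied to the VSIE itself are strictly slower on generic bodies unless $K$ lies on a straight line. For absorbing media filling the whole space, the least worst-case error after $N$ convolutions is found exactly, in weighted $L_2$ norms, for every $N$.

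**1. Introduction.** Volume integral equations are a standard tool for computing the scattering of electromagnetic waves by inhomogeneous dielectric bodies. They incorporate the radiation condition and confine the unknown field to a bounded domain. Their operator is built from multiplication by the permittivity, which is cheap, and a convolution, which is performed by the fast Fourier transform. The cost of an iterative solution is therefore governed by the number of convolutions.

Suppose that the relative permittivity takes values in a set $K$. In the static case the spectrum of the VSIE operator lies in the convex envelope of $K$ [3, 12]. Samokhin, Shestopalov, and Kobayashi [12] used this fact to choose the parameters of the generalized simple iteration (GSI) and the generalized Chebyshev iteration (GCI). They constructed the enclosing circle seen from the origin at the least angle $\alpha_0$ and obtained the factor $\sin(\alpha_0/2)$ for GSI. From a numerical comparison with GMRES they concluded that these stationary methods are the most efficient ones at low frequencies.

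All these methods apply polynomials in the VSIE operator. Other iterations treat the multiplication and the convolution separately, at the same cost per step. Examples are the Eyre–Milton scheme for periodic composites [4], Singer's contracting equation for dissipative media [13], and the convergent Born series with its variants [6, 11, 14, 15]. Their analysis gives upper bounds for particular schemes. Moulinec, Suquet, and Milton [8] compared three schemes and found that none of them is the fastest for all microstructures and contrasts. Classical lower bounds, such as those of [9], treat the operator as a black box and do not apply to methods that use its two parts separately.

Our goal is to find the best rate among all methods built from these two kinds of operation. The operations must be listed independently of the geometry, and the convolutions must have even principal symbols, as Green operators do. The coefficients combining the resulting fields are unrestricted. We assume that $K$ is compact, contains $1$ and another point, and has a convex envelope excluding the origin.

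We prove that at each fixed frequency the best asymptotic factor valid for all bodies with a uniquely solvable VSIE is
$$r=\tan(\alpha_0/4).$$
Thus the circle of [12] determines the limit of the whole class of methods. For three or more materials not lying on a line in the complex plane, no polynomial method reaches this limit.

The upper bound rests on the fractional linear transformation of Eyre and Milton, which we turn into a recurrence confined to the scatterer. The main new result is the lower bound. It uses laminates of at most three materials whose volume fractions run along an ellipse determined by the optimal circle. This choice was suggested by the extremal ellipses of polynomial approximation on a simplex [2].

In Section 2 we construct the laminates. In Section 3 we state the problem and define the class of methods. Section 4 describes the optimal iteration, and Section 5 proves the lower bound. In Section 6 we find the exact factor for polynomial methods. In Section 7 we treat absorbing media, for which the minimax error is found exactly for every number of steps. Section 8 discusses the scope of the results.

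**2. The optimal circle and graded laminates.** Let $K\subset\mathbb C$ be compact, with at least two points and $0\notin\operatorname{conv}K$. For $b\ne0$ and $0<r<1$, squaring shows that $|\varepsilon-b|\le r|\varepsilon+b|$ is equivalent to
$$|\varepsilon-\mu|\le\frac{2r}{1+r^2}|\mu|,\qquad \mu=b\,\frac{1+r^2}{1-r^2}.\tag{2.1}$$
Every closed disk excluding the origin has this form, and it is seen from the origin at the angle $4\arctan r$. Let the disk containing $K$ and seen at the least angle $\alpha_0$ have center $\mu_0$. From now on
$$r=r(K)=\tan\frac{\alpha_0}{4},\qquad b=\mu_0\cos\frac{\alpha_0}{2},\qquad w(\varepsilon)=\frac{\varepsilon-b}{\varepsilon+b}.\tag{2.2}$$
Thus $b$ minimizes $\max_K|w|$, and the minimum is $r$. It is attained because the maximum tends to $1$ as $b\to0$ or $b\to\infty$.

PROPOSITION 2.1. *There exist two or three distinct points $\varepsilon_j\in K$ and numbers $p_j>0$ such that*
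$$w(\varepsilon_j)=r\omega_j,\qquad|\omega_j|=1,\qquad\sum p_j=1,\qquad\sum p_j\omega_j=0.\tag{2.3}$$
*The optimal parameter $b$ is unique.*

*Proof.* Replacing $b$ by $b(1+h)/(1-h)$ replaces $w$ by $(w-h)/(1-hw)$. Where $|w|=r$, the squared modulus of the new value is
$$r^2-2\operatorname{Re}\big[h(\bar w-r^2w)\big]+O(|h|^2).$$
Suppose that $0$ is outside the convex envelope of the values $w(\varepsilon)$, $\varepsilon\in K$, of modulus $r$. The real-linear map $w\mapsto\bar w-r^2w$ is invertible. Hence some $h$ makes the real part above positive at all these values. A small positive multiple of $h$ then decreases $\max_K|w|$, which is impossible. Carathéodory's theorem now gives (2.3).

Uniqueness follows from the identity
$$\sum p_j\big(|r\omega_j-h|^2-r^2|1-hr\omega_j|^2\big)=(1-r^4)|h|^2,$$
whose left side is nonpositive for any other optimal parameter. ∎

DEFINITION. *A profile is a measurable function $\theta:[0,1)^2\to K$. Its mean is $\zeta(\sigma)=\int_0^1\theta(\sigma,y)\,dy$.*

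We regard functions of $\sigma$ also as functions of $z=e^{2\pi i\sigma}$, and we write $[\varphi]_n=\int_0^1\varphi\,z^n\,d\sigma$. Put
$$t_j=\frac{p_j}{2}|1-\omega_jz|^2=\frac{p_j}{2}(1-\omega_jz)(1-\bar\omega_j/z).\tag{2.4}$$
These functions are nonnegative, and their sum is $1$ by (2.3). For each $\sigma$, divide $0\le y<1$ into consecutive intervals of lengths $t_j$, and let $\theta=\varepsilon_j$ on the $j$-th interval. We call this the *extremal profile*.

PROPOSITION 2.2. *For the extremal profile, $[1/\zeta]_n=\gamma r^{n-1}$ for all $n\ge1$, where $\gamma\ne0$.*

*Proof.* The last expression in (2.4) extends $\zeta=\sum t_j\varepsilon_j$ to all $z\neq0$, and $z\zeta(z)$ is a polynomial. Since $\varepsilon_j=b(1+r\omega_j)/(1-r\omega_j)$,
$$\zeta(r)=\frac b2\sum p_j(1+r\omega_j)\Big(1-\frac{\bar\omega_j}{r}\Big)=\frac b2\sum p_j\Big(r\omega_j-\frac{\bar\omega_j}{r}\Big)=0.$$
On the unit circle $\zeta$ takes values in $\operatorname{conv}K$, so its winding number about $0$ is zero. Hence $z\zeta(z)$ has exactly one zero in the closed unit disk, namely the simple zero $r$. The residue theorem gives the assertion with $\gamma=1/\zeta'(r)$. ∎

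**3. Statement of the problem.** In Sections 3–6 we assume in addition that $1\in K$. Let $Q\subset\mathbb R^3$ be a bounded domain and $H=L_2(Q)^3$. Fix a wavenumber $k\ge0$ and an incident field $f\in H$, $f\ne0$, for example a plane wave.

A *body* is a measurable function $\varepsilon:Q\to K$. The bodies form a complete metric space with the $L_1$ distance. The electric field satisfies the VSIE
$$A(\varepsilon)E\equiv E+G(\varepsilon-1)E=f,\tag{3.1}$$
where
$$Gu(x)=-(k^2+\operatorname{grad}\operatorname{div})\int_Q\frac{e^{ik|x-x'|}}{4\pi|x-x'|}\,u(x')\,dx'.$$
Let $\mathcal B$ be the set of bodies for which $A(\varepsilon)$ is invertible, and let $E(\varepsilon)$ be the solution.

The subscript $0$ on an operator will indicate the case $k=0$. Let $P$ be the orthogonal projection in $L_2(\mathbb R^3)^3$ with symbol $\xi\xi^T/|\xi|^2$. Then $G_0u=(Pu)|_Q$, where $u$ is extended by zero. The kernel of $G-G_0$ is weakly singular. This operator is compact, and its norm tends to zero with $k$.

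DEFINITION. *A local operation is multiplication by $a(x)g(\varepsilon(x))$, where $a$ is a bounded measurable matrix function and $g\in C(K)$. A convolution is an operator*
$$Tu=(m(D)u)|_Q+T'u,$$
*where $T'$ is compact and the matrix symbol $m$ is even, homogeneous of degree zero, and continuous on the unit sphere.*

DEFINITION. *A word of length $n$ is a map*
$$\varepsilon\mapsto L_nT_nL_{n-1}\cdots T_1L_0u,$$
*with fixed $u\in H$, local operations $L_j$, and convolutions $T_j$. An expression of depth $N$ is a finite sum of words of length at most $N$. A method specifies, for each $N$, a finite list of expressions of depth $N$.*

The lists may depend on $K,Q,k,f$. Let $V_N(\varepsilon)$ be the linear span of the $N$-th list evaluated at $\varepsilon$. Define the error and the *convergence factor* by
$$\delta_N(\varepsilon)=\operatorname{dist}\big(E(\varepsilon),V_N(\varepsilon)\big),\qquad\varkappa(\varepsilon)=\limsup_{N\to\infty}\delta_N(\varepsilon)^{1/N}.$$

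A method is thus credited with the best linear combination for each body, however large its coefficients. This covers GSI, GCI, GMRES, BiCGSTAB, and conjugate gradients for the normal equations. It also covers their versions preconditioned by functions of $\varepsilon$, by Green operators of prescribed homogeneous isotropic media, or by prescribed finite-rank operators. Any finite number of convolutions may be performed in parallel at each step.

**4. A two-step stationary iteration.** Write $w=w(\varepsilon(x))$ and $w_1=w(1)$, and put
$$\tau(x)=\frac{4b}{(1+b)(\varepsilon(x)+b)},\qquad\beta(x)=-w_1w.$$
Consider the iteration
$$\begin{aligned}E_0&=0,\qquad E_1=\frac{2}{\varepsilon+b}\big(bf+(1-b)Gf\big),\\E_{n+1}&=E_n+\tau(f-AE_n)+\beta(E_n-E_{n-1}).\end{aligned}\tag{4.1}$$
Each step needs one convolution and two stored iterates. For one dielectric in vacuum, the recurrence in the dielectric is the second-order Richardson method [5]. In general its parameters vary with the material.

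Let $B(u,u')=(u-\tau Au+\beta(u-u'),\,u)$ be the transition operator in $H\times H$. Since
$$(I-B)(u,u')=\big(\tau Au-\beta(u-u'),\,u'-u\big),$$
the operator $I-B$ is invertible exactly when $A$ is, and then $\|A^{-1}\|\le C\|(I-B)^{-1}\|$.

If $(u_{n+1},u_n)=B(u_n,u_{n-1})$, then $v_n=(\varepsilon+b)u_n$ satisfies
$$v_{n+1}=(I-2G)(w-w_1)v_n+w_1wv_{n-1}.\tag{4.2}$$
This follows from the identities
$$(\varepsilon+b)(1+\beta-\tau)=\frac{2b(\varepsilon-1)}{1+b}=(\varepsilon+b)(w-w_1).$$

Let $k=0$. Extend $\varepsilon$ by $1$, and put $S=I-2P$. This operator is unitary and $S^2=I$. Consider (4.2) on $\mathbb R^3$ with $S$ in place of $I-2G$. Since $w-w_1$ vanishes outside $Q$, its solutions restrict to solutions of (4.2) in $Q$. The recurrence on $\mathbb R^3$ can be written as
$$v_{n+1}-Swv_n=-w_1S(v_n-Swv_{n-1}).\tag{4.3}$$
Because $|w|\le r$ and $|w_1|\le r$, we obtain
$$\|v_n\|\le r^n\|v_0\|+nr^{n-1}\|v_1-Swv_0\|.$$
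Extending arbitrary initial data by zero gives
$$\|B_0^n\|\le C(n+1)r^n,\qquad C=C(K).\tag{4.4}$$
In particular, $A_0(\varepsilon)^{-1}$ exists and is bounded uniformly over all bodies.

The initial values in (4.1) remove the factor $n+1$. Extend $f$ by zero and $E$ by the formula $E=f-P(\varepsilon-1)E$. For $v_0=(\varepsilon+b)E$ we find
$$v_0-Swv_0=2bE+2P(\varepsilon-b)E=2bf+2(1-b)Pf.$$
The sequence $v_n=(Sw)^nv_0$ satisfies (4.3). It agrees in $Q$ with $(\varepsilon+b)(E-E_n)$ for $n=0,1$, and hence for all $n$. Therefore $\|E-E_n\|\le Cr^n\|f\|$.

Now let $k>0$, $\varepsilon\in\mathcal B$, and $r<r'<1$. The operator $B-B_0$ is compact. By (4.4) and the analytic Fredholm theorem, the spectrum of $B$ in $|z|\ge r'$ consists of finitely many poles of the resolvent. None of them equals $1$. Choose a polynomial $\Pi(z)=\sum\Pi_jz^j$ with $\Pi(1)=1$ that cancels these poles. The Cauchy formula gives $\|\Pi(B)B^n\|\le Cr'^n$, so
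$$\Big\|E-\sum_j\Pi_jE_{n+j}\Big\|\le Cr'^n.$$
We have proved the following statement.

THEOREM 4.1. *For $k=0$, every body belongs to $\mathcal B$, and the iterates (4.1) satisfy $\|E-E_N\|\le C(K)r^N\|f\|$. For every $k\ge0$, the method with lists $\{E_0,\dots,E_N\}$ has $\varkappa(\varepsilon)\le r$ for all $\varepsilon\in\mathcal B$.*

The polynomial $\Pi$ need not be known. GMRES applied to $(I-B)U=(\tau f,0)$ attains the same bound on the factor, by its minimal residual property. For sufficiently small $k$, iteration (4.1) itself converges with factor at most $r'$ for all bodies, since (4.4) bounds the resolvent of $B_0$ uniformly in $|z|\ge r'$.

The proof also applies to tensors with $\|\varepsilon(x)-\mu_0I\|\le|\mu_0|\sin(\alpha_0/2)$. Indeed, the computation leading to (2.1), applied to the vectors $\varepsilon u$ and $bu$, gives $\|w\|\le r$.

LEMMA 4.1. *The set $\mathcal B$ is open. On it, $\|A(\varepsilon)^{-1}\|$ is locally bounded and $E(\varepsilon)$ is continuous.*

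*Proof.* Let $\varepsilon^{(n)}\to\varepsilon\in\mathcal B$. The multiplication operators converge strongly, and so do the uniformly bounded operators $A_0(\varepsilon^{(n)})^{-1}$. Suppose that $\|u_n\|=1$ and $A(\varepsilon^{(n)})u_n\to0$. By compactness of $G-G_0$, a subsequence of $A_0(\varepsilon^{(n)})u_n$ converges. Along it, $u_n$ converges to a unit vector in the kernel of $A(\varepsilon)$, a contradiction.

Thus the operators near $\varepsilon$ are uniformly bounded below. They have index zero, so they are invertible. Strong convergence then gives continuity of the solution. ∎

Local operations also converge strongly when the bodies converge. Hence every expression is a continuous function of the body.

**5. The lower bound.** We use a form of strong multiscale convergence [1]. Let $\mathcal D$ be a dense subspace of a Hilbert space $\tilde H$. Let $J_p:\mathcal D\to H$, $p=1,2,\dots$, be linear maps with $(J_pu,J_pv)\to(u,v)$.

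Write $u_p\rightsquigarrow u$ if for every $\eta>0$ there is $v\in\mathcal D$ with
$$\|u-v\|<\eta,\qquad\limsup\|u_p-J_pv\|<\eta.$$
This convergence is linear and preserves inner products. For uniformly bounded operators $X_p$ and a bounded operator $X$, write $X_p\rightsquigarrow X$ if $X_pJ_pv\rightsquigarrow Xv$ for all $v\in\mathcal D$. By the triangle inequality, $u_p\rightsquigarrow u$ then implies $X_pu_p\rightsquigarrow Xu$.

In this section $\tilde H=L_2(Q\times[0,1)^2)^3$, with variables $(x,s,y)$, and functions are extended periodically in $s,y$. Let $\mathcal D$ consist of the trigonometric polynomials in $s,y$ with coefficients in $H$, and put
$$J_pv(x)=v(x,px_2,p^2x_1).$$
Inner products converge by the Riemann–Lebesgue lemma. Let $M_1$ denote averaging in $y$, and $M$ averaging in $s$ and $y$. The coordinate vectors are $\mathbf e_j$, and $u^{(2)}$ is the second component of $u$.

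LEMMA 5.1. *For bounded measurable $a$ and periodic bounded measurable $F$, multiplication by $a(x)F(px_2,p^2x_1)$ converges to multiplication by $a(x)F(s,y)$. A convolution $T$ converges to*
$$\tilde T=TM+m(\mathbf e_2)(M_1-M)+m(\mathbf e_1)(I-M_1).\tag{5.1}$$

*Proof.* The first assertion is immediate if $F$ is a trigonometric polynomial. In general, approximate $F$ in $L_2$ by such a polynomial $F'$. The functions $|F-F'|^2(px_2,p^2x_1)$ converge weak-* to their mean, while $|J_pv|^2$ has an integrable majorant independent of $p$. Thus the error of approximation is at most $C(v)\|F-F'\|$ in the limit.

For the second assertion take $v=u(x)e^{2\pi i(js+ly)}$. The case $j=l=0$ is immediate. Otherwise $J_pv=ue^{i\xi_p\cdot x}$, where $\xi_p=2\pi(lp^2,jp,0)$. This sequence tends weakly to zero, so the compact part of $T$ disappears. Since $m$ is even, $m(\xi+\xi_p)$ tends to $m(\mathbf e_1)$ if $l\ne0$ and to $m(\mathbf e_2)$ if $l=0$. The Plancherel theorem and dominated convergence finish the proof. ∎

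Fix a nonempty open set $\mathcal U\subset\mathcal B$, a profile $\theta$ with mean $\zeta$, and a finite list of expressions. We construct a body in $\mathcal U$ on which the list performs poorly.

*Step A. The bodies.* Choose $\varepsilon^\circ\in\mathcal U$. Since $f\ne0$, we can number the axes so that $E^{(2)}(\varepsilon^\circ)\ne0$. By Lemma 4.1 there is a ball $\mathcal U_0\subset\mathcal U$, with center $\varepsilon^\circ$ and radius $\eta$, on which
$$\|A(\varepsilon)^{-1}\|\le C_0,\qquad\|E^{(2)}(\varepsilon)\|\ge c_0>0.\tag{5.2}$$
Choose $0<\nu_0<1/2$ with $2\nu_0|Q|\operatorname{diam}K<\eta$. These constants do not depend on the list or the profile.

Let $d$ be the largest dimension of the span of the list, over all bodies. Choose a body $\varepsilon^\#$ and expressions $W_1,\dots,W_d$ of the list that are linearly independent at $\varepsilon^\#$. For $\nu,\nu'\in[\nu_0/2,\nu_0]$ define three layers:
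$$\tilde\varepsilon(x,s,y)=\begin{cases}\theta(s/\nu,y),&0\le s<\nu,\\\varepsilon^\#(x),&\nu\le s<\nu+\nu',\\\varepsilon^\circ(x),&\nu+\nu'\le s<1.\end{cases}$$
The bodies $\varepsilon^{(p)}(x)=\tilde\varepsilon(x,px_2,p^2x_1)$ belong to $\mathcal U_0$ for large $p$. The first layer makes the solution difficult to approximate. The second prevents a method from exploiting small remainders by means of large coefficients.

*Step B. The solution.* By Lemma 5.1,
$$A(\varepsilon^{(p)})\rightsquigarrow\tilde A=I+\tilde G(\tilde\varepsilon-1),\qquad A(\varepsilon^{(p)})^*\rightsquigarrow\tilde A^*.$$
By (5.2), both limits are bounded below. Hence $\tilde A$ is invertible. Put $\tilde E=\tilde A^{-1}f$. For $v\in\mathcal D$,
$$\limsup\|E(\varepsilon^{(p)})-J_pv\|\le C_0\|\tilde A(\tilde E-v)\|,$$
so $E(\varepsilon^{(p)})\rightsquigarrow\tilde E$.

For $G$ we have $m(\mathbf e_j)=\mathbf e_j\mathbf e_j^T$. By (5.1), the second component of $\tilde A\tilde E=f$ therefore reads
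$$\tilde E^{(2)}+M_1\big((\tilde\varepsilon-1)\tilde E^{(2)}\big)=\Lambda(x),$$
where $\Lambda$ is independent of $s,y$. It follows that $\tilde E^{(2)}$ is independent of $y$ and equals $\Lambda/M_1\tilde\varepsilon$. Together with (5.2), this gives
$$\tilde E^{(2)}=\frac{\Lambda(x)}{\zeta(s/\nu)}\quad(0\le s<\nu),\qquad\|\Lambda\|\ge c_0\operatorname{dist}(0,\operatorname{conv}K).\tag{5.3}$$

*Step C. The expressions.* By Lemma 5.1, every expression has a limit, $W(\varepsilon^{(p)})\rightsquigarrow\tilde W$. Its values on the three layers form a triple
$$\big(u^1(x,\sigma,y),\,u^\#(x),\,u^\circ(x)\big),\qquad\sigma=s/\nu,$$
because local operations and (5.1) preserve this form. On triples, local operations and $M_1$ do not depend on $\nu,\nu'$, whereas
$$Mu=\nu\iint u^1\,d\sigma\,dy+\nu'u^\#+(1-\nu-\nu')u^\circ.$$
The inner product has the same three weights. Consequently the Gram determinant of $\tilde W_1,\dots,\tilde W_d$ is a polynomial in $(\nu,\nu')$.

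Evaluate this polynomial at $(0,1)$. There $Mu=u^\#$, and (5.1) acts on the middle entry as $T$. The middle entry of $\tilde W_j$ is therefore $W_j(\varepsilon^\#)$, and only this entry contributes to inner products. So the polynomial is not identically zero. Fix $\nu,\nu'\in[\nu_0/2,\nu_0]$ at which it does not vanish.

For large $p$, the vectors $W_1(\varepsilon^{(p)}),\dots,W_d(\varepsilon^{(p)})$ are then independent. By maximality of $d$, they span the whole list at $\varepsilon^{(p)}$. The squared distance to their span is a ratio of Gram determinants, and its denominator has a nonzero limit. Hence
$$\operatorname{dist}\big(E(\varepsilon^{(p)}),\text{span of the list}\big)\to\operatorname{dist}\big(\tilde E,\operatorname{span}\{\tilde W_1,\dots,\tilde W_d\}\big).\tag{5.4}$$

*Step D. The distance.* Suppose that, for some $n$, the first entry of every $\tilde W_j$ satisfies
$$\big[M_1(u^1)^{(2)}\big]_n=0.\tag{5.5}$$
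Restrict the error to the first layer and the second component, average in $y$, and take this Fourier coefficient. By (5.3), the right side of (5.4) is at least $\sqrt\nu\,\|\Lambda\|\,|[1/\zeta]_n|$. We have proved the following statement.

LEMMA 5.2. *Under condition (5.5), $\mathcal U$ contains a body at which the span of the list has maximal dimension and its distance from the solution is at least $c\,|[1/\zeta]_n|$. The constant $c>0$ does not depend on the list, the profile, or $n$.*

THEOREM 5.1. *Let $K$ be compact, with $1\in K$, $K\ne\{1\}$, and $0\notin\operatorname{conv}K$. Fix $k\ge0$ and $f\ne0$.*

*(a) For every nonempty open $\mathcal U\subset\mathcal B$ there is $c>0$ such that, for every method and every $N$, some $\varepsilon\in\mathcal U$ satisfies $\delta_N(\varepsilon)>cr^N$.*

*(b) For every method, $\varkappa(\varepsilon)\ge r$ on a dense $G_\delta$ subset of $\mathcal B$. Consequently,*
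$$\min_{\text{methods}}\ \sup_{\varepsilon\in\mathcal B}\varkappa(\varepsilon)=\tan\frac{\alpha_0}{4}.$$

*Proof.* Take the extremal profile. We claim that the first entry of the limit of a word of length $n$ has the form
$$u^1(x,\sigma,y)=c_j(x,\sigma)\quad\text{where }\theta(\sigma,y)=\varepsilon_j,$$
with $c_j$ trigonometric polynomials in $\sigma$ of degree at most $n$.

This is true for the starting vector, and local operations preserve it. By (2.4), $M_1u^1=\sum t_jc_j$ has degree at most $n+1$, while $Mu$ depends only on $x$. Thus (5.1) raises the degree by at most one, which proves the claim.

For expressions of depth $N$, condition (5.5) therefore holds with $n=N+2$. Lemma 5.2 and Proposition 2.2 give (a), with a body at which $\dim V_N$ is maximal.

The bodies at which $\dim V_N$ is maximal form an open set, and $\delta_N$ is continuous on its intersection with $\mathcal B$. Let $\mathcal O_N$ be the open part of this intersection where $\delta_N>r^N/N$. We have shown that $\bigcup_{N\ge n}\mathcal O_N$ is dense in $\mathcal B$ for every $n$. By Baire's theorem, the intersection of these unions is a dense $G_\delta$ set. On it $\varkappa\ge r$. The last formula follows from Theorem 4.1. ∎

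The inequality in (a) holds on an open set. The body can therefore be chosen constant on the cells of a sufficiently fine cubic grid. For $k=0$, the least worst-case error after $N$ steps lies between $cr^N$ and $Cr^N$ for all $N$.

**6. Chebyshev iteration and GMRES.** The iterates of GSI, GCI, and GMRES for (3.1), started from $0$ or $f$, lie in the Krylov spaces
$$V_N=\operatorname{span}\{f,Af,\dots,A^Nf\}.\tag{6.1}$$
Let $\Phi$ map the exterior of $\operatorname{conv}K$ conformally onto $|z|>1$, with $\Phi(\infty)=\infty$. Put $q=1/|\Phi(0)|$.

THEOREM 6.1. *Under the assumptions of Theorem 5.1, method (6.1) has $\varkappa(\varepsilon)\le q$ on $\mathcal B$, with equality on a dense $G_\delta$ subset. Moreover $q\ge r$, and $q=r$ if and only if $K$ lies on a straight line.*

*Proof.* The upper bound follows a standard argument [10]. For $\lambda\notin\operatorname{conv}K$, the operator
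$$A_0(\varepsilon)-\lambda I=(1-\lambda)A_0\Big(\frac{\varepsilon-\lambda}{1-\lambda}\Big)$$
is invertible, by Theorem 4.1 for the set $(K-\lambda)/(1-\lambda)$. Hence the spectrum of $A$ outside $\operatorname{conv}K$ consists of isolated poles of the resolvent.

For $1<R<1/q$, cancel the poles in $|\Phi|\ge R$ by a polynomial $\Pi$ with $\Pi(0)=1$. The Faber polynomials satisfy $F_n=\Phi^n(1+o(1))$ locally uniformly outside $\operatorname{conv}K$. The Cauchy formula on $|\Phi|=R$ gives
$$\|\Pi(A)F_n(A)/F_n(0)\|\le C(Rq)^n.$$
Letting $R\to1$, we obtain $\varkappa\le q$.

For the lower bound put $\zeta(z)=\Phi^{-1}(1/z)$. This function extends continuously to the unit circle, which it maps onto the boundary of $\operatorname{conv}K$. Each boundary point belongs to $K$ or to one of countably many segments with endpoints in $K$. So there is a profile with mean $\zeta$. The only pole of $1/\zeta$ in the unit disk is the simple pole $1/\Phi(0)$. Hence $|[1/\zeta]_n|=c\,q^n$ for $n\ge1$, with $c>0$.

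If $u^{(2)}$ is independent of $y$, then on the first layer $(\tilde Au)^{(2)}$ equals $\zeta u^{(2)}$ plus a function of $x$. Thus $(\tilde A^nf)^{(2)}$ is there a polynomial in $\zeta$ of degree at most $n$. Since $\zeta$ has a simple pole at $0$, we have $[\zeta^j]_{N+1}=0$ for $0\le j\le N$. Lemma 5.2 and the Baire argument above give $\varkappa\ge q$ on a dense $G_\delta$ set.

To compare $q$ and $r$, let $\zeta$ again be the mean of the extremal profile. Let $g=\log|\Phi|$, extended by zero to $\operatorname{conv}K$. The function $g(\zeta(z))+\log|z|$ is subharmonic in the unit disk, with a removable singularity at $0$, and vanishes on the circle. Its value at $z=r$ is $\log(r/q)$. Hence $r\le q$.

If equality holds, the function vanishes identically. Then $z\Phi(\zeta(z))$ is a constant of modulus one, and $\zeta$ maps the circle onto the boundary of $\operatorname{conv}K$. But the image of the circle is an ellipse, possibly degenerate, contained in $\operatorname{conv}\{\varepsilon_j\}$. So $\operatorname{conv}K$ is a triangle or a segment whose boundary is this ellipse. It must be a segment.

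Conversely, suppose that $K$ lies on a line. The points in (2.3) are then the two endpoints of $\operatorname{conv}K$, with $p_1=p_2=1/2$ and $\omega_2=-\omega_1$. In this case $\zeta$ is the Joukowski map onto the exterior of the segment, and $\zeta(r)=0$ gives $q=r$. ∎

The difference grows with the contrast. Take vacuum, a dielectric, and a conductor:
$$K=\{1,\ 1+\kappa,\ 1+i\kappa\},\qquad\kappa\to\infty.$$
After translation and scaling, the triangle is fixed and the origin is at distance $1/\kappa$ from a vertex with exterior angle $3\pi/2$. The Schwarz–Christoffel formula gives $1-q\asymp\kappa^{-2/3}$.

On the other hand, $1-r\asymp\kappa^{-1/2}$. One inequality follows by inserting the trial value $b=\sqrt\kappa\,e^{i\pi/4}$ in $1-|w|^2=4\operatorname{Re}(\varepsilon\bar b)/|\varepsilon+b|^2$. The other follows from the subset $\{1,1+\kappa\}$. Thus, in the worst case, GCI and full GMRES need asymptotically at least of order $\kappa^{2/3}$ steps per correct digit. The optimal method needs of order $\kappa^{1/2}$.

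**7. Absorbing media.** When the medium absorbs everywhere, there is an exact result for each $N$, uniform in frequency. Let $K$ be compact, with at least two points, and replace the condition $1\in K$ by
$$\operatorname{conv}K\cap[0,\infty)=\varnothing.\tag{7.1}$$
This holds, for example, if $\operatorname{Im}\varepsilon>0$ on $K$. For $k>0$, measurable $\varepsilon:\mathbb R^3\to K$, and $f\in H=L_2(\mathbb R^3)^3$, consider
$$(L-\varepsilon)E=f,\qquad L=k^{-2}\operatorname{curl}\operatorname{curl}.\tag{7.2}$$
The operator $L$ is selfadjoint and nonnegative. After scaling we may take $k=1$.

In this section, local operations are multiplications by continuous matrix functions of $\varepsilon(x)$, and words start from $f$. Convolutions are operators $m(D)$ for which $m(t\mathbf n)$, $|\mathbf n|=1$, extends to a continuous function $m(t,\mathbf n)$ for $0\le t\le\infty$, with $m(\infty,\mathbf n)$ even in $\mathbf n$. They include $P$ and the Green operators of all homogeneous isotropic absorbing media.

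PROPOSITION 7.1. *There is $\lambda\ge0$ such that the optimal parameter $b$ of the set $K-\lambda$ satisfies*
$$(t-\lambda)\operatorname{Re}b\le0\quad\text{for all }t\ge0.\tag{7.3}$$
*For this $\lambda$, the number $\rho=r(K-\lambda)$ equals $\max_{t\ge0}r(K-t)$.*

*Proof.* The minimizer $b(\lambda)$ stays locally in a compact subset of $\mathbb C\setminus\{0\}$. It is unique by Proposition 2.1, and hence continuous. As $\lambda\to\infty$, we have $r(K-\lambda)\to0$ and $b(\lambda)\sim-\lambda$. So either $\operatorname{Re}b(0)\le0$, or $\operatorname{Re}b(\lambda)=0$ for some $\lambda>0$. Both cases give (7.3).

The center $\mu$ of the optimal disk for $K-\lambda$ is a positive multiple of $b$. By (7.3), $|\mu-(t-\lambda)|\ge|\mu|$. The disk is therefore seen from $t-\lambda$ at no greater angle than from $0$, and $r(K-t)\le\rho$. ∎

With these $\lambda$ and $b$, put
$$w=\frac{\varepsilon-\lambda-b}{\varepsilon-\lambda+b},\qquad S=(L-\lambda+b)(L-\lambda-b)^{-1},\qquad h=\frac{2bf}{\varepsilon-\lambda+b}.$$
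Then $|w|\le\rho$, and $\|S\|\le1$ by (7.3). Set $v=f+(\varepsilon-\lambda+b)E$. Equation (7.2) says that $(L-\lambda+b)E=v$, or equivalently that $(L-\lambda-b)E=wv+h$. It is therefore equivalent to the contracting equation
$$v=S(wv+h),$$
which is of the type introduced in [13]. Iterate it, and overrelax only the last step:
$$v_0=0,\qquad v_{n+1}=S(wv_n+h),\qquad v_N^*=v_{N-1}+\frac{v_N-v_{N-1}}{1-\rho^2}.\tag{7.4}$$
Put $E_N^*=(v_N^*-f)/(\varepsilon-\lambda+b)$. Measure the error of an approximation $E'$ by
$$\Delta(E')=\frac{\|(\varepsilon-\lambda+b)(E-E')\|}{\|h\|}.$$

THEOREM 7.1. *Assume (7.1), and let $N\ge1$. For all $\varepsilon$ and $f\neq0$,*
$$\Delta(E_N^*)\le\frac{\rho^N}{1-\rho^2}.$$
*For every finite list of expressions of depth $N$, with span $V_N(\varepsilon,f)$,*
$$\sup_{\varepsilon,\ f\ne0}\ \min_{E'\in V_N(\varepsilon,f)}\Delta(E')\ge\frac{\rho^N}{1-\rho^2}.$$

*Proof of the upper bound.* Put $X=Sw$. Formula (7.4) applies to $X$ the classical polynomial of best approximation to $1/(1-z)$ on $|z|\le\rho$, and
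$$v-v_N^*=\frac{1}{1-\rho^2}X^{N-1}(X-\rho^2)(I-X)^{-1}Sh.$$
For every $u$,
$$\|(X-\rho^2)u\|^2-\rho^2\|(I-X)u\|^2=(1-\rho^2)\big(\|Xu\|^2-\rho^2\|u\|^2\big)\le0.$$
Hence $\|(X-\rho^2)(I-X)^{-1}\|\le\rho$, which gives the bound. ∎

*Proof of the lower bound.* Let $Y_1,Y_2,\dots$ be the finite list consisting of $f$ and the given expressions multiplied by $\varepsilon-\lambda+b$. They are expressions of depth $N$ in $h$. It suffices to bound $\operatorname{dist}(v,\operatorname{span}Y_i)/\|h\|$ from below.

*Step A. The limit problem.* Let $\theta$ be the extremal profile of $K-\lambda$, and put $\varepsilon^{(p)}(x)=\lambda+\theta(x_3/p,px_1)$. Let $\chi$ be the indicator of the unit cube. On $\tilde H=L_2([0,1)^2)^3$ define
$$J_pu(x)=p^{-3}\chi(x/p^2)\,e^{i(\sqrt\lambda+p^{-1/2})x_3}\,u(x_3/p,px_1).$$
These maps are isometries and intertwine the local operations exactly.

For the mode $e^{2\pi i(j\sigma+ly)}$, the Fourier transform of $J_pu$ is a fixed function rescaled to width $p^{-2}$ about
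$$\big(2\pi lp,\ 0,\ \sqrt\lambda+p^{-1/2}+2\pi j/p\big).$$
Dominated convergence gives
$$m(D)\rightsquigarrow m(\sqrt\lambda,\mathbf e_3)M_1+m(\infty,\mathbf e_1)(I-M_1).$$
In particular, the limit $\tilde S$ acts as $I-2M_1$ on fields parallel to $\mathbf e_2$.

On the $j$-th material put $\Omega=\omega_j$ and $\psi=\sqrt2/(1-\omega_jz)$, so that $w=\rho\Omega$. From (2.3) and (2.4),
$$M_1|\psi|^2=1,\qquad M_1(\Omega\psi)=-\frac{1}{\sqrt2\,z},\qquad(I-2M_1)(\Omega\psi)=\frac\psi z.$$
Let $\varphi=\sqrt{1-\rho^2}/(1-\rho z)$. Take the unit vector $\tilde h=\varphi\Omega\psi\mathbf e_2$ and the sources $h^{(p)}=J_p\tilde h$. The series $v=\sum(Sw)^nSh$ converges uniformly in $p$, so the solutions have the limit
$$\tilde v=\sum_{n\ge0}\rho^nz^{-n-1}\varphi\psi\mathbf e_2=\frac{\varphi\psi}{z-\rho}\,\mathbf e_2.$$

*Step B. The distance in the limit.* On the $j$-th material, the limit of a word of length $n$ equals $\varphi\psi c_j$, where $c_j$ is a vector trigonometric polynomial of degree at most $n$. Indeed, local operations preserve this form, and $M_1$ replaces $c_j$ by
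$$\tfrac12(1-\omega_jz)\sum_lp_l(1-\bar\omega_l/z)\,c_l,$$
which raises the degree by at most one.

The functional
$$\ell(u)=\iint u^{(2)}\,\bar\psi\,\varphi\,z^{N+1}\,d\sigma\,dy$$
has norm one. It annihilates each $\tilde Y_i$, because $z^{N+1}\varphi^2\sum p_jc_j^{(2)}$ is holomorphic in the disk and vanishes at $0$. The residue theorem gives $\ell(\tilde v)=\rho^N\varphi(\rho)^2$. Therefore
$$\operatorname{dist}(\tilde v,\operatorname{span}\tilde Y_i)\ge\frac{\rho^N}{1-\rho^2}.\tag{7.5}$$

*Step C. Arbitrary coefficients.* Choose a pair $(\varepsilon^\#,h^\#)$ at which the dimension $d$ of $\operatorname{span}Y_i$ is maximal. Number the list so that $Y_1^\#,\dots,Y_d^\#$ are independent. Fix $\eta>0$. Let $\varepsilon=\varepsilon^\#$ for $x_1<R$ and $\varepsilon(x)=\varepsilon^{(p)}(x-2R\mathbf e_1)$ for $x_1\ge R$. Put
$$h(x)=\eta h^\#(x)+h^{(p)}(x-2R\mathbf e_1).$$

As $R\to\infty$, the local operations converge strongly to those of $\varepsilon^\#$. After translation by $2R\mathbf e_1$, they converge strongly to those of $\varepsilon^{(p)}$. Convolutions commute with translations. Hence each of $h,v,Y_i$ is, up to $o(1)$, the sum of its two separate contributions, and these become orthogonal. For $v$ we again use the uniformly convergent series.

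Take $R=R(p)$ large enough and let $p\to\infty$. The Gram matrix of $h,v,Y_i$ tends to that of
$$(\eta h^\#,\tilde h),\quad(\eta v^\#,\tilde v),\quad(\eta Y_i^\#,\tilde Y_i)\qquad\text{in }H\oplus\tilde H.$$
The vectors $(\eta Y_i^\#,\tilde Y_i)$, $i\le d$, are independent. As in (5.4), maximality of $d$ implies that the distances converge. Their limit is at least the distance in (7.5), while $\|h\|^2\to1+\eta^2\|h^\#\|^2$. Letting $\eta\to0$ completes the proof. ∎

**8. Discussion and conclusions.** If only the set of materials is used in designing a method, the optimal circle of [12] determines the best attainable rate within the class of Section 3. The recommended procedure is to find this circle, compute $b$ from (2.2), and apply (4.1), with GMRES acceleration outside the low-frequency range.

For the inhomogeneous ball considered in [12], the convex envelope of $K$ has vertices $1$, $2+2i$, and $3+i$. Here $b=\sqrt{2+2i}$ and $r\approx0.32$, whereas the GSI factor is $\sin(\alpha_0/2)\approx0.58$. For absorbing media, no variant of the convergent Born series within the class of Section 7 has a smaller worst-case error $\Delta$ than (7.4), for any number of steps.

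The results have the following limits. They concern the continuous equation, and we have not analyzed its discretizations. The bodies in the lower bounds are finely structured, and faster convergence is possible when more is known about the geometry [7, 8]. Nonlinear pointwise operations, odd principal symbols, and factorizations or multigrid hierarchies constructed for a given body lie outside the class considered. For bodies in vacuum in the resonance range, Theorem 4.1 gives the asymptotic factor but does not bound the number of steps needed to reach it. Finally, the upper bound extends to anisotropic media, but the exact factor for a prescribed set of nonscalar tensors remains undetermined.
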